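# Transformers as Generators of Normal Sequences: Two Layers Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zeng simulate two classical pseudo-random number generators (PRNGs) with log-precision Transformers, and they train a Transformer that passes 11 of the 15 NIST tests. We determine the depth at which a fixed Transformer of their type passes every fixed-length statistical test in the limit. A two-layer Transformer with one head per layer, dimension five and no Chain-of-Thought generates a normal sequence, from every seed and under every log-precision rounding. In contrast, a one-layer Transformer whose output does not depend on rounding generates a sequence of entropy zero, whatever its width, vocabulary and number of heads. For prediction attacks, we prove that a binary sequence is normal if and only if no one-layer log-precision Transformer predicts it better than chance. Both lower bounds follow from an entropy theorem for non-expanding linear systems with curved decision boundaries.

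## 1 Introduction

A basic requirement on a random bit stream is that every word of length $k$ occur with frequency $2^{-k}$. A sequence that meets it for all $k$ is called *normal*. The Linear Congruential Generator (LCG) and the Mersenne Twister (MT) are eventually periodic, so neither is normal.

Li and Zeng (2025) study Transformers as PRNGs. They simulate the LCG with one layer, and the MT with seventeen layers and Chain-of-Thought (CoT). They also test a trained generator with the NIST suite and use a Transformer for prediction attacks. A simulation inherits the defects of the algorithm it simulates. This leaves open how random the output of a fixed Transformer can be, and how many layers that randomness costs.

**Our result.** We answer both questions for the architecture and position embedding of their constructions.

- **Two layers generate normal sequences** (Theorem 3.4). The weights are explicit and independent of the output length, and every generated token is an output bit.
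- **One layer has entropy zero** (Theorem 3.5). For a suitable rounding, and hence whenever rounding does not matter, its output contains only $2^{o(k)}$ words of length $k$. A bounded number of CoT tokens per output bit does not help.
- **One layer cannot attack a normal sequence** (Theorem 3.6), even with unbounded context. This property characterizes normality.

The lower bounds are the main technical contribution. A generator follows a single trajectory, so arguments that compare many inputs do not apply. Its attention heads also hold unbounded counters and real-valued averages, so it is not a finite automaton. To our knowledge, all three results are new.

## 2 Preliminaries

The vocabulary $\Sigma$ is finite with $|\Sigma|\ge2$, and bits are written $\pm1$. Shannon entropy is denoted by $H$, and $\log$ has base two.

### 2.1 Decoder-only Transformers

The token $s_j$ is embedded as $\mathrm{Embed}(s_j)+j\mathbf p$ for a fixed vector $\mathbf p$. This includes the embedding $(s_j,j,1)$ of Li and Zeng. A layer consists of causal softmax attention heads followed by a GeLU feed-forward network (FFN), with residual connections. A linear map produces the logit $L_i(a)$ of token $a$ at position $i$. A Transformer has finitely many real weights and is run on sequences of all lengths.

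Log-precision arithmetic computes the logits up to an inverse polynomial error. We allow every such error. Given a seed $s_1\dots s_{n_0}$ with $n_0\ge 1$, a *run with tolerance $\eta_i$* is an infinite continuation satisfying
$$L_i(s_{i+1})\ge \max_a L_i(a)-\eta_i\qquad(i\ge n_0).$$
A *$C$-run* has $\eta_i=i^{-C}$. The *$C$-accuracy* of a Transformer on a sequence $s$ is the upper density of the positions $i$ at which $L_i(s_{i+1})$ exceeds every other logit by more than $i^{-C}$. Appendix A shows that the lower bounds need a precision condition.

### 2.2 Normality and Entropy

A binary sequence is *normal* if each word $u$ has limiting frequency $2^{-|u|}$. A sequence has *entropy zero* if it contains $2^{o(k)}$ distinct words of length $k$.

### 2.3 Definable Sets

A set or function is *definable* if it is described by a first-order formula over $\mathbb R$ using $+,\times,<,\exp,\mathrm{erf}$ and real parameters. Examples are GeLU and ReLU networks and softmax on a fixed number of inputs. This structure is o-minimal (Wilkie, 1999). We use the following consequences, with $\dim\emptyset=-\infty$.

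- **(D1)** A definable set is a finite union of connected $C^1$ manifolds definable from the same parameters.
- **(D2)** If $N\subseteq M\neq\emptyset$ are definable, the points of $N$ that are not interior to $N$ relative to $M$ form a set of dimension less than $\dim M$.
- **(D3)** Any $n\ge2$ members of a fixed definable family of sets give at most $n^{O(1)}$ membership patterns.
- **(D4)** A Hausdorff limit of compact sets of dimension at most $d$ from a definable family is definable and has dimension at most $d$.
- **(D5)** Suppose a definable family of real functions has compact closure in the supremum norm. Then the closure is a definable family, parametrized homeomorphically by a compact definable set $\Theta\subset\mathbb R^m$.

For (D1)–(D3) see van den Dries (1998), and for (D4) see van den Dries (2005). Fact (D5) combines Corollary 2.9 and Theorem 7.1 of Walsberg (2015); the former is essentially due to van den Dries.

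## 3 PRNGs via Transformer

The construction rests on a potential function. The lower bounds reduce one attention layer to a linear dynamical system. Complete proofs appear in Appendices B and C.

### 3.1 Main Theoretical Results

For a binary sequence $s$, put $s_j=1$ for $j\le0$ and define
$$y_i=\frac23\sum_{r\ge0}3^{-r}s_{i-r},\qquad \Phi_N=\sum_{j,l=1}^N s_js_l\exp(y_{j-1}y_{l-1}).$$

**Lemma 3.1.** *If $\Phi_N=o(N^2)$, then $s$ is normal. If $\Phi_N=O(N)$, then each word of length $k$ has frequency $2^{-k}+O(N^{-c_k/\log\log N})$ among the first $N$ bits, for some $c_k>0$.*

A *linear system* consists of a real $D\times D$ matrix $A$ with all eigenvalues in $(0,1]$, a map $b:\Sigma\to\mathbb R^D$, a definable map $F$ from $\mathbb R^D$ to a finite label set, and a closed ball $B\subseteq W$. Here $W$ is the sum of the generalized eigenspaces with eigenvalue below $1$. Let $\pi$ be the projection onto $W$ along the generalized eigenspace of $1$.

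A word $(s_1,\chi_1)\dots(s_k,\chi_k)$ is *realizable* if there are states $X_1,\dots,X_k$ with
$$\pi X_t\in B,\qquad \chi_t=F(X_t),\qquad X_t=AX_{t-1}+b(s_t)\ \text{ for }t\ge2 .$$

**Lemma 3.2.** *Every one-layer Transformer has "pruned" logits, computed from $s_1\dots s_i$, that differ from $L_i$ by $O(e^{-ci})$ uniformly in the input, for some $c>0$. Moreover, for every infinite sequence $s$ there are a linear system, labels $\chi_i$ and an integer $K$ such that:*

1. *for large $i$, the token with the largest pruned logit, with ties broken in a fixed order, is a fixed function of $\chi_i$ and $s_{i-K+1},\dots,s_i$;*
2. *every sufficiently late segment of $(s_i,\chi_i)$ whose indices include no power of two is realizable.*

The central lemma says that the label carries no information about the next token beyond that in the past tokens.

**Lemma 3.3.** *Let $(s_t,\chi_t)_{t\in\mathbb Z}$ be a stationary ergodic process whose finite segments are almost surely realizable in a fixed linear system. Then*
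$$H(s_1\mid s_{\le0},\chi_0)=H(s_1\mid s_{\le0}).$$

These lemmas yield the three theorems.

**Theorem 3.4.** *There is a Transformer on $\{\pm1\}$ with **two layers**, **one head per layer**, dimension five and zero FFNs such that, from every seed, every run with tolerance $\eta_i\to0$ is normal. Every $C$-run with $C\ge1$ satisfies the frequency bound of Lemma 3.1.*

*Proof sketch.* The first layer approximates $y_i$. The second compares the present context with each earlier one, averages the bits that followed, and outputs the opposite sign. For a $C$-run, this increases $\Phi_N$ by at most a constant per step. ∎

**Theorem 3.5.** *For every **one-layer** Transformer, every seed and every $C>0$, some $C$-run has entropy zero. In particular, if the $C$-run is unique for some $C$, it has entropy zero.*

*Proof sketch.* Follow the pruned logits. The next token is then determined by the label and the past, so both sides of Lemma 3.3 vanish. ∎

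**Theorem 3.6.** *A binary sequence is normal if and only if every one-layer Transformer has $C$-accuracy at most $1/2$ on it, for every $C>0$.*

*Proof sketch.* For a normal sequence, both sides of Lemma 3.3 equal one bit. A non-normal sequence has a biased context, which one head and an FFN can detect. ∎

Thus two is exactly the least depth at which all log-precision runs can be normal. Theorem 3.5 also covers bounded CoT. Suppose each token prints a fixed, possibly empty, binary word, and any $c$ consecutive tokens print at least one bit. A printed word of length $k$ is determined by $O(ck)$ consecutive tokens and a bounded offset. The printed sequence therefore has entropy zero too.

## 4 Statistical Tests and Prediction Attacks

We ran no experiments. The following is an asymptotic counterpart of the tests and attacks of Li and Zeng.

**Corollary 4.1.** *Let $s$ be any run from Theorem 3.4.*

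1. *For every $M$ and every test on $M$-bit strings, the fraction of consecutive disjoint blocks of $s$ that pass tends to the passing probability of a uniform string.*
2. *Every predictor with a bounded context window has limiting accuracy $1/2$ on $s$.*

*Proof.* A normal sequence is also equidistributed along disjoint blocks (Niven and Zuckerman, 1951), which gives the first claim. The second holds because each context is followed equally often by both bits. ∎

The first claim covers all 15 NIST tests at any fixed stream length. The second covers a GPT-2 attacker, however it is trained. For a binary sequence of entropy zero, by contrast, some test rejects all of its $M$-bit blocks and only a $2^{-M+o(M)}$ fraction of all strings.

## 5 Related Work

Li and Zeng (2025) is the closest work on Transformers as generators. Tao et al. (2025) and Chen et al. (2026) study the prediction of modular recurrences. Simulations of Turing machines (Merrill and Sabharwal, 2024) can compute normal sequences, but they interleave the output with intermediate tokens.

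Our construction combines three known ideas. Ehrenfeucht and Mycielski (1992) generate bits by contradicting the continuation of the best earlier match. Geometric attention weights encode contexts in Rajaraman et al. (2024) and Ekbote et al. (2025). The kernel potential is that of defensive forecasting (Vovk, Takemura and Shafer, 2005), used here to choose outcomes instead of forecasts.

Theorem 3.6 is an analogue of the finite-automaton characterizations of normality by Agafonov (1968) and Schnorr and Stimm (1972). Bienvenu, Gimbert and Pulari (2025) extend those to probabilistic automata. Unbounded memory is a real obstacle, since selection by one-counter automata can destroy normality (Merkle and Reimann, 2006).

The closest result to Lemma 3.3 is that piecewise isometries have entropy zero (Buzzi, 2001). This extends to conformal contractions but fails for general piecewise affine contractions (Kruglikov and Rypdal, 2006). Our systems are non-conformal and have curved boundaries. We use instead that all pieces share one linear part.

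## 6 Conclusion and Future Directions

A second layer takes a fixed log-precision generator from entropy zero to normality. Normality is an asymptotic property, and we claim neither cryptographic security nor good behavior on short streams. Two questions remain. Can two layers attain frequency error $N^{-1/2+o(1)}$ for every word? Do the lower bounds hold for sinusoidal or rotary position embeddings, which our proof does not cover?

# Appendix

Appendix A discusses precision, Appendix B proves the lemmas, and Appendix C proves the theorems. We use the variational principle for topological entropy. We also use the standard fact that an ergodic measure on a factor of a compact dynamical system has an ergodic lift.

## A Log-precision

With exact arithmetic, one layer can read any sequence out of a single real weight. Take $\Sigma=\{-1,0,1\}$, the seed $s_1=0$, and arbitrary $s_2,s_3,\ldots\in\{\pm1\}$. Put $w=2\sum_{j\ge1}3^{-j}s_j$. A head with score $-j\ln3$ and value $s_j$ returns
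$$v_i=\frac{2\sum_{j\le i}3^{-j}s_j}{1-3^{-i}},\qquad |v_i|<\tfrac13 .$$
We have $w-v_i=3^{-i}(r_i-v_i)$, where $r_i=2\sum_{m\ge1}3^{-m}s_{i+m}$ satisfies $s_{i+1}r_i\ge1/3$. Hence the logits $a(w-v_i)$ select $s_{i+1}$.

The margins here are exponentially small, so log-precision excludes this device. The weights of Theorem 3.4 are integers and $\ln3$, and the theorem tolerates rounding them.

## B Technical Lemmas

### B.1 Proof of Lemma 3.1

Expanding the exponential gives
$$\Phi_N=\sum_{m\ge0}\frac1{m!}\Big(\sum_{j=1}^Ns_jy_{j-1}^m\Big)^2,\qquad\text{so}\qquad \Big|\sum_{j=1}^Ns_jy_{j-1}^m\Big|\le\sqrt{m!\,\Phi_N}.$$

If the last $k$ bits at position $i$ form the word $u$, then $y_i$ lies in an interval $I_u\subseteq[-1,1]$ of length $2\cdot3^{-k}$. These $2^k$ intervals are at distance at least $2\cdot3^{-k}$ from each other. Fix $u$, and let $g$ be the indicator of the open $3^{-k}$-neighborhood of $I_u$. Consider the Bernstein polynomial
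$$q(y)=\sum_{l=0}^d g\Big(\frac{2l}d-1\Big)\binom dl\Big(\frac{1+y}2\Big)^l\Big(\frac{1-y}2\Big)^{d-l}.$$
Its coefficients have absolute sum at most $2^d$. By Hoeffding's inequality, $|q-g|\le2\exp(-d\,9^{-k}/2)$ on each of the $2^k$ intervals. So $\Delta_N(u)=\sum_{j=1}^Ns_jg(y_{j-1})$ satisfies
$$|\Delta_N(u)|\le2N\exp(-d\,9^{-k}/2)+2^d\sqrt{d!\,\Phi_N}.\tag{1}$$

Let $\#_N(u)$ count the occurrences of $u$ among the first $N$ bits. For $a=\pm1$,
$$\#_N(ua)=\tfrac12\big(\#_N(u)+a\Delta_N(u)\big)+O(k+1).\tag{2}$$

If $\Phi_N=o(N^2)$, divide (1) by $N$, and let $N$ and then $d$ tend to infinity. This gives $\Delta_N(u)=o(N)$, and induction with (2) gives normality.

If $\Phi_N=O(N)$, take $d=\lfloor\ln N/(2\ln\ln N)\rfloor$. Then $d!\le N^{1/2}$, so the last term of (1) is at most $N^{3/4+o(1)}$. The same induction gives the stated rate. ∎

### B.2 Proof of Lemma 3.2

Consider a head with query token $a$ at position $i$ and key token $a'$ at position $j$. By bilinearity, its score has the form
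$$(\alpha i+\beta_a)j+\kappa_{a'}i+\delta_{a,a'}.$$
Its value has the form $\mathbf v_{a'}+j\mathbf v$.

**Pruning.** Let $f(a')$ be the first position at which $a'$ occurs, and let $m_i=2^{\lfloor\log i\rfloor-1}\in(i/4,i/2]$. Among the keys $j\le i$, keep the following.

- (a) If $\alpha>0$, keep $j>i-K$.
- (b) If $\alpha<0$, keep $j\le K$.
- (c) If $\alpha=0$ and $\beta_a<0$, keep $j\le f(s_j)+m_i$.
- (d) If $\alpha=0$ and $\beta_a\ge0$, keep all keys.

In cases (a) and (b), compare a deleted key with key $i$ or key $1$, respectively. For large $i$, its score is lower by at least $|\alpha|iK/2-O(i)$, where the implied constant does not depend on $K$. This exceeds $i$ if $K$ is large enough. In case (c), a deleted key $j$ scores at least $|\beta_a|i/4$ below key $f(s_j)$.

Values have norm $O(i)$, so pruning changes each head output by $O(i^2e^{-c'i})$ for some $c'>0$. The rest of the network is Lipschitz, which proves the error bound.

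**The state.** Fix $s$. Let $X_i$ have the following coordinates:

- the position $i$;
- for each $\lambda=e^{-\beta_a}\in(0,1]$ from case (d) and each $a'$, the sums
$$P_i=\sum_{j\le i,\ s_j=a'}\lambda^{i-j},\qquad P_i'=\sum_{j\le i,\ s_j=a'}(i-j)\lambda^{i-j};$$
- for each $\beta_a$ from case (c) and each $a'$, the sums of $e^{\beta_aj}$ and of $je^{\beta_aj}$ over the keys with $s_j=a'$ that rule (c) keeps.

We have $P_i=\lambda P_{i-1}+\mathbf 1[s_i=a']$ and $P'_i=\lambda P'_{i-1}+\lambda P_{i-1}$. For large $i$, every token that occurs in $s$ satisfies $f(a')+m_i\le i$. From then on, the last group of coordinates changes only when $i$ is a power of two.

At all other large $i$, therefore, $X_i=AX_{i-1}+b(s_i)$ for a fixed triangular matrix $A$ with diagonal entries in $(0,1]$. The space $W$ is spanned by the coordinates $P,P'$ with $\lambda<1$. These are bounded, which provides the ball $B$.

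**The labels.** In case (d), the sums of $e^{\beta_aj}$ and $je^{\beta_aj}$ over the keys with token $a'$ equal $\lambda^{-i}P_i$ and $\lambda^{-i}(iP_i-P'_i)$. In case (b), the first $K$ tokens are constants. So for each value of the last $K$ tokens, every pruned head output is a definable function of $X_i$, and so is the winning token.

Let $F(X)$ list the winning token for all $|\Sigma|^K$ values, with a default where a denominator vanishes. The labels $\chi_i=F(X_i)$ satisfy both claims. ∎

The proof applies equally to FFNs of any depth. When only case (d) occurs, as for a model without position embeddings, nothing is pruned. Theorem 3.5 then holds for exact greedy decoding.

### B.3 Proof of Lemma 3.3

The contracting part of the state is determined by the past tokens, up to an error that vanishes in the limit. The difficulty is that it could stay on a decision boundary, where that error matters. We factor out as much of the state as can be tracked with sublinear entropy. We then show that staying on a boundary would let us factor out more.

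Write $\sigma=\log|\Sigma|$ and $c_t=\sum_{r=1}^tA^{t-r}b(s_r)$. Call an $A$-invariant subspace $V\subseteq W$ *thin* if $H(c_t\bmod V)=o(t)$.

The space $W$ is thin. On $\mathbb R^D/W$ we have $A^m=\sum_{q<D}\binom mq(A-I)^q$. So $c_t\bmod W$ is determined by the $D|\Sigma|$ integers $\sum_{r\le t:\,s_r=a}\binom{t-r}q$, each of which lies in $[0,t^D]$.

**Fix a thin subspace $V$ of least dimension.** Let $G$ be the countable group generated by the affine bijections $\varphi_a(\xi)=A\xi+b(a)$ of $\mathbb R^D/V$. Put $\gamma_t=\varphi_{s_t}\circ\dots\circ\varphi_{s_1}$, with $\gamma_0=\mathrm{id}$. This carries the same information as $c_t\bmod V$, so $H(\gamma_t)=o(t)$.

**Step 1: recording the decision regions.** For a coset $\xi$ of $V$, a point $p\in B$ and a label $\chi$, set
$$\rho_\xi(p,\chi)=\min\Big\{1,\ \operatorname{dist}\big(p,\ \pi(\xi\cap F^{-1}(\chi))\big)\Big\}.$$
These functions form a definable family and are bounded and 1-Lipschitz in $p$. By Arzelà–Ascoli and (D5), their closure is a definable family $(\rho^\theta)_{\theta\in\Theta}$ with $\Theta$ compact. Write $\rho_\xi=\rho^{\theta(\xi)}$; the map $\xi\mapsto\theta(\xi)$ is definable.

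Let $\mathrm{Amb}(\theta)$ be the set of $p\in B$ at which $\rho^\theta(p,\chi)=0$ for two different labels. We claim that
$$\dim\mathrm{Amb}(\theta)<\dim V.\tag{3}$$
Choose $\xi_n$ with $\theta(\xi_n)\to\theta$, and let $\partial_n$ be the image under $\pi$ of the discontinuity set of $F|_{\xi_n}$. Since $\pi$ acts on $\xi_n$ as a translation, $\partial_n$ is closed, and by (D2) it has dimension less than $\dim V$.

If $p\in\mathrm{Amb}(\theta)$, then for large $n$ the coset $\xi_n$ contains two differently labeled points whose projections tend to $p$. The segment between them contains a discontinuity, so $\operatorname{dist}(p,\partial_n)\to0$. Intersect the $\partial_n$ with a closed ball containing $B$ in its interior, and pass to a Hausdorff-convergent subsequence. The limit contains $\mathrm{Amb}(\theta)$, and (D4) gives (3).

Now let $\Omega$ be the set of triples $(s,\chi,Y)$, with $Y\in\Theta^G$, that have the following property. For each $n$ there are states $X^n_{-n},\dots,X^n_n$ realizing $(s_t,\chi_t)_{|t|\le n}$, and
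$$\theta\big(g(X_0^n+V)\big)\to Y(g)\qquad\text{for every }g\in G.$$
By diagonal arguments, $\Omega$ is compact and projects onto the set of all sequences whose segments are realizable. Let $T$ shift $(s,\chi)$ and replace $Y$ by $g\mapsto Y(g\varphi_{s_1})$. This is a homeomorphism of $\Omega$, and
$$(Y\circ T^t)(g)=Y(g\gamma_t).\tag{4}$$
We lift the given process to an ergodic measure on $\Omega$.

Put $x=\sum_{r\ge0}A^r\pi b(s_{-r})$, a function of $s_{\le0}$. The powers of $A$ tend to zero on $W$ and $\pi X^n_{-n}\in B$, so $\pi X_0^n\to x$. Hence $x\in B$ and
$$\rho^{Y(\mathrm{id})}(x,\chi_0)=0,\qquad x\circ T^t=A^tx+\pi c_t.\tag{5}$$

**Step 2: $Y$ can be tracked with sublinear entropy.** Fix a countable dense set of thresholds that contains no atom of any coordinate $Y(g)_l$. A *probe* is a finite tuple of indicators $\mathbf 1[Y(g)_l<\zeta]$ with such thresholds $\zeta$. Some increasing sequence of probes generates the $\sigma$-algebra of $Y$.

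We claim that for each probe $Q$ there are finite-valued random variables $Z_k$ with
$$H(Z_k)=o(k),\qquad \max_{0\le t\le k}H(Q\circ T^t\mid Z_k,\gamma_t)\to0.\tag{6}$$

Let $h_k=1+\max_{t\le k}H(\gamma_t)$ and $a_k=\sqrt{kh_k}$. Then $a_k=o(k)$ and $h_k/a_k\to0$. Let $G_k$ consist of the $\varphi\in G$ with $\Pr[\gamma_t=\varphi]\ge2^{-a_k}$ for some $0\le t\le k$. Then $|G_k|\le(k+1)2^{a_k}$. Markov's inequality, applied to the information content of $\gamma_t$, gives $\Pr[\gamma_t\notin G_k]\le h_k/a_k$.

Let $Z_k$ list $\mathbf 1[Y(g\varphi)_l<\zeta]$ for all $\varphi\in G_k$ and all indicators $(g,l,\zeta)$ of $Q$. By (4), the pair $(Z_k,\gamma_t)$ determines $Q\circ T^t$ whenever $\gamma_t\in G_k$. This proves the second part of (6).

Almost surely no coordinate of $Y$ equals a threshold. Then $Z_k$ is the membership pattern of an actual coset $X_0^n+V$ in the $O(|G_k|)$ sets $\{\xi:\theta(g\varphi\xi)_l<\zeta\}$. These sets belong to one definable family, parametrized by an affine map, a coordinate and a threshold. By (D3), $H(Z_k)=O(1+\log|G_k|)=o(k)$.

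**Step 3: almost surely $x\notin\mathrm{Amb}(Y(\mathrm{id}))$.** Suppose otherwise. We construct a thin subspace of smaller dimension than $V$.

*A smallest set containing $x$.* Choose a countable set $R\subset\mathbb R$ from which $A,b,\pi,B$ and the family $(\rho^\theta)$ are definable. For $\omega\in\Omega$, let $R(\omega)$ consist of $R$ and all coordinates of all $Y(g)$. By (4), $R(T\omega)=R(\omega)$.

Let $d(\omega)$ be the least dimension of an $R(\omega)$-definable subset of $W$ containing $x(\omega)$. There are countably many choices of a formula and of the coordinates used as its parameters, so $d$ is Borel. By (5), $d$ is $T$-invariant, hence almost surely constant. By (3) and our supposition, $d<\dim V$. Enlarge the countable set $R$ so that this constant is as small as possible.

By (D1), $x$ almost surely lies on an $R(\omega)$-definable $C^1$ manifold $M\subseteq W$ of dimension $d$. By (D2) and the definition of $d$:

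$(*)$ every $R(\omega)$-definable subset of $M$ that contains $x$ is a neighborhood of $x$ in $M$.

Apply $(*)$ to the intersection of two such manifolds. It shows that the tangent space $\tau(\omega)$ of $M$ at $x$ does not depend on $M$. It is Borel, since we may use the first suitable formula in a fixed enumeration. By (5), $\tau(T\omega)=A\tau(\omega)$.

*The tangent space is constant.* The exterior power $\bigwedge^dA$ has positive eigenvalues. The orbit of a nonzero vector under it is a finite sum of terms $t^q\lambda^tv_{q,\lambda}$, so its direction converges. Hence $A^t\tau(\omega)$ converges to an $A$-invariant subspace.

By Poincaré recurrence, $\tau(\omega)$ is almost surely a limit point of this sequence. It is therefore $A$-invariant, so $\tau\circ T=\tau$. By ergodicity, $\tau$ is almost surely a fixed $A$-invariant subspace of $W$, of dimension $d$.

*Given $Y$, the point $x\bmod\tau$ has countably many possible values.* Add the coordinates of a basis of $\tau$ to $R$. By the choice of $R$, this does not lower $d$, so $(*)$ still holds. Thus $x$ lies in the relative interior $N$ of the set of points of $M$ with tangent space $\tau$.

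The projection $W\to W/\tau$ has derivative zero on the manifold $N$, which has finitely many components by (D1). Its image is therefore a finite $R(\omega)$-definable set. Each point of that set is $R(\omega)$-definable, by its lexicographic rank. Enumerating formulas, we obtain Borel maps $\Psi_1,\Psi_2,\dots$ and a random positive integer $J$ with
$$x\bmod\tau=\Psi_J(Y)\quad\text{almost surely}.\tag{7}$$

*The subspace $\tau$ is thin.* Fix $\varepsilon>0$ and choose $m$ with $\Pr[J>m]\le\varepsilon$. For a block length $r$, put $\Gamma=(c_r\bmod\tau,\ \gamma_r)$.

Since $V\subseteq W$, the variable $\gamma_r$ determines $c_r-\pi c_r$. By (4), (5) and (7), $\Gamma$ is then a function of $(Y,\gamma_r,J,J\circ T^r)$. It takes at most $|\Sigma|^r$ values. Conditioning on whether both $J$ and $J\circ T^r$ are at most $m$ gives
$$H(\Gamma\mid Y)\le H(\gamma_r)+1+2\log m+2\varepsilon r\sigma.$$
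Fix $r$ so large that this is less than $3\varepsilon r\sigma$. By martingale convergence, some probe $Q$ has $H(\Gamma\mid Q)\le3\varepsilon r\sigma$.

Let $\Gamma_j=\Gamma\circ T^{jr}$. Since $\tau$ is $A$-invariant, $\Gamma_0,\dots,\Gamma_{j-1}$ determine both $\gamma_{jr}$ and $c_{jr}\bmod\tau$. For $k=nr$, the chain rule and (6) give
$$\begin{aligned}
H(c_k\bmod\tau)&\le H(Z_k)+\sum_{j<n}H(\Gamma_j\mid Z_k,\gamma_{jr})\\
&\le H(Z_k)+\sum_{j<n}\Big(H(Q\circ T^{jr}\mid Z_k,\gamma_{jr})+H(\Gamma\mid Q)\Big)\\
&\le o(k)+3\varepsilon k\sigma .
\end{aligned}$$
Other values of $k$ add at most $r\sigma$. Since $\varepsilon$ was arbitrary, $\tau$ is thin. But $\dim\tau=d<\dim V$, a contradiction.

**Step 4: conclusion.** By (5) and Step 3, $\chi_0$ is almost surely the only label $\chi$ with $\rho^{Y(\mathrm{id})}(x,\chi)=0$. It is therefore a function of $(s_{\le0},Y)$.

Fix a probe $Q$ and an integer $r$. The tokens $s_1,\dots,s_t$ determine $\gamma_t$, so (6) gives
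$$\begin{aligned}
H(s_1,\dots,s_k)&\le H(Z_k)+r\sigma+\sum_{t=r}^{k-1}H(s_{t+1}\mid s_1,\dots,s_t,Z_k)\\
&\le o(k)+k\,H(s_1\mid s_{1-r},\dots,s_0,Q).
\end{aligned}$$
Divide by $k$ and let $k\to\infty$. Then let $r$ and $Q$ increase. We obtain
$$H(s_1\mid s_{\le0})\le H(s_1\mid s_{\le0},Y)\le H(s_1\mid s_{\le0},\chi_0)\le H(s_1\mid s_{\le0}).\qquad∎$$

## C Missing Proofs in Section 3

### C.1 Proof of Theorem 3.4

**Token embeddings.** Embed $s_j$ as $(s_j,j,1,0,0)$. We absorb the usual attention scaling factor into the queries.

**Layer 1.** Use query $\ln3$, key $j$ and value $s_j$. Write the result into the fourth coordinate:
$$z_i=\frac{\sum_{j=1}^i3^js_j}{\sum_{j=1}^i3^j}.$$

**Layer 2.** Use query $z_i$, key $k_j=3z_j-2s_j$ and value $s_j$. Write the result into the fifth coordinate:
$$o_i=\frac{\sum_{j=1}^i\exp(z_ik_j)\,s_j}{\sum_{j=1}^i\exp(z_ik_j)}.$$
The logits are $L_i(a)=-a\,o_i$.

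**Analysis.** We have $y_i=(1-3^{-i})z_i+3^{-i}$ and $y_{j-1}=3y_j-2s_j$. Hence
$$|z_i-y_i|\le2\cdot3^{-i},\qquad|k_j-y_{j-1}|\le6\cdot3^{-j}.$$
The weight of $s_j$ in $z_j$ is at least $2/3$. So $k_j$ is a convex combination of bits, and $|k_j|\le1$. It follows that
$$\sum_{j=1}^i\big|\exp(z_ik_j)-\exp(y_iy_{j-1})\big|\le e\,(2i\,3^{-i}+3)<10.$$

In a run, $s_{i+1}o_i\le\eta_i$ for $i\ge n_0$. The denominator of $o_i$ is at most $ei$. Therefore
$$\begin{aligned}
\Phi_{i+1}-\Phi_i&=2s_{i+1}\sum_{j=1}^is_j\exp(y_iy_{j-1})+\exp(y_i^2)\\
&\le2(10+ei\eta_i)+e\le23+6i\eta_i.
\end{aligned}$$
Since $\Phi_N\ge0$, this gives $\Phi_N=o(N^2)$ when $\eta_i\to0$. When $\eta_i\le1/i$, it gives $\Phi_N\le3n_0^2+29N$. Lemma 3.1 completes the proof. ∎

### C.2 Proof of Theorem 3.5

For any infinite sequence $s$, take the labels of Lemma 3.2. Let $\mathcal S(s)$ be the compact set of two-sided sequences obtained as limits of shifts of $(s_i,\chi_i)$, with the shifts tending to infinity.

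Each late occurrence of a non-realizable word covers a power of two. Such a word therefore occurs at most as many times as its length in any element of $\mathcal S(s)$, and it has probability zero under every invariant measure. Thus Lemma 3.3 applies to every ergodic measure on $\mathcal S(s)$.

Now choose $i_0\ge n_0$ so that the pruning error is below $i^{-C}/2$ for all $i\ge i_0$. Generate $s$ greedily, using the true logits before $i_0$ and the pruned logits from then on. This is a $C$-run.

On $\mathcal S(s)$, the token $s_1$ is a function of $\chi_0$ and $s_{\le0}$. Lemma 3.3 gives $H(s_1\mid s_{\le0})=0$ for every ergodic measure. Every ergodic measure on the token projection of $\mathcal S(s)$ lifts to $\mathcal S(s)$. By the variational principle, that projection has topological entropy zero.

So for each $\varepsilon>0$ there is a $k$ such that at most $2^{\varepsilon k}$ words of length $k$ occur infinitely often in $s$. Beyond some position, only these words occur. Cutting longer words into blocks of length $k$ shows that $s$ contains $O(2^{\varepsilon n})$ words of length $n$. ∎

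### C.3 Proof of Theorem 3.6

**Normal sequences are unpredictable.** Suppose a one-layer Transformer has $C$-accuracy above $1/2$ on a normal sequence $s$. For large $i$, a margin above $i^{-C}$ survives pruning. So along some sequence of lengths, the accuracy of the pruned prediction tends to a number above $1/2$.

Along a subsequence, the empirical measures of $(s_i,\chi_i)$ converge to an invariant measure on $\mathcal S(s)$. By normality, its token marginal is the uniform Bernoulli measure. That marginal is ergodic, so almost every ergodic component has the same marginal.

In each such component, Lemma 3.3 gives $H(s_1\mid s_{\le0},\chi_0)=1$. Thus $s_1$ is uniform and independent of $(s_{\le0},\chi_0)$. The pruned prediction is a function of finitely many of these variables, so it is correct with probability exactly $1/2$. This is a contradiction.

**Non-normal sequences are predictable.** If $s$ is not normal, then by (2) there are a word $u$ and an $\varepsilon>0$ with $|\Delta_N(u)|\ge\varepsilon N$ for infinitely many $N$. Let $k=|u|$.

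For each such $N$, consider the table that assigns to every context of length $k$ its more frequent successor among the first $N$ bits. Its accuracy there is at least $1/2+\varepsilon/2-o(1)$. There are finitely many tables, so one of them works for infinitely many $N$.

Choose a continuous function on $[-1,1]$ that equals this table's entry for $u'$ on a neighborhood of each interval $I_{u'}$ with $|u'|=k$. A GeLU FFN $\psi$ approximates it within $1/2$ (Leshno et al., 1993). Use Layer 1 of Appendix C.1 and the logits $a\,\psi(z_i)$.

Since $z_i-y_i\to0$, this one-layer Transformer eventually follows the table with margin at least $1$. Its $C$-accuracy therefore exceeds $1/2$ for every $C>0$. ∎
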